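# $L_p$ estimation of the diffusion coefficient under an anticipating drift

Claude

*Autonomous unpublished manuscript*

A scalar diffusion is observed at the times $i/n$ of $[0,1]$. Its drift is bounded but may depend on the future of the driving Brownian motion. We ask whether such a drift is still harmless for estimating the space-dependent diffusion coefficient. The coefficient is uniformly elliptic, has a bounded derivative and lies in a ball of $B_{sp\infty}$, $s>1+1/p$. The $L_p$ error is measured on an interval, on the event that the local time exceeds a small fixed level there. For $1\le p\le 2$ the minimax rate remains $n^{-s/(2s+1)}$. For $2<p\le\infty$ it slows to $n^{-s/(2s+3/2-1/p)}$, however small the positive bound on the drift. Our upper and lower bounds match up to constants for $p\le2$ and $p=\infty$, and up to a power of $\log n$ for $2<p<\infty$.

*Keywords:* anticipating drift; Besov spaces; chaining; diffusion processes; local time; minimax estimation; unpredictable paths

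## 1. Introduction

### 1.1. Motivation

Adding a Lipschitz function to a path does not change its quadratic variation. This is why the drift is treated as a nuisance in high-frequency volatility estimation, and the reason has nothing to do with adaptedness. When the diffusion coefficient depends on time only, a bounded drift, adapted or not, changes each normalized squared increment by a term of order $n^{-1/2}$. This is negligible at nonparametric rates.

Consider instead the space-dependent model

$$dX_t=b_t\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\quad t\in[0,1],\tag{1.1}$$

observed at the times $t_i=i/n$. Its nonparametric study began with Florens-Zmirou (1993). Hoffmann (1999) obtained the rate $n^{-s/(2s+1)}$ in $L_p$ over balls of $B_{sp\infty}$, for every finite $p$ and $s>1+1/p$, and proved it optimal for $s>2$. Later work covers pointwise risks (Jacod 2000; Hoffmann 2001), model selection (Comte *et al.* 2007) and estimation across sampling frequencies (Chorowski 2018). In these papers the drift is adapted. Hoffmann (1999, Lemma 5) removes it by Girsanov's theorem.

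We ask what remains true when the drift is chosen *after* the Brownian path, or when the supremum over the drift is moved inside the expectation. Anticipating drifts occur in models of markets influenced by an insider (Kohatsu-Higa and Sulem 2006). Pathwise robustness has been studied for parametric drift estimators (Diehl *et al.* 2016). We know of no earlier work on the present question.

The answer depends on the loss. Under the assumptions of Section 2, which include a bounded drift and $s>1+1/p$, the minimax rate is $n^{-\gamma}$, where

$$\gamma=\frac{s}{2s+1+(1/2-1/p)_+},\qquad 1\le p\le\infty,\tag{1.2}$$

up to a logarithmic factor when $2<p<\infty$. Thus the classical rate survives without adaptedness if and only if $p\le2$.

### 1.2. Outline

We first explain (1.2) heuristically. With $Y_i=n(X_{t_{i+1}}-X_{t_i})^2$ and $\eta_i=n(W_{t_{i+1}}-W_{t_i})^2-1$, one has the regression approximation

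$$Y_i\simeq\sigma^2(X_{t_i})+\sigma^2(X_{t_i})\eta_i .$$

The drift hardly changes the responses. However, it moves the design, and so it decides where each noise variable is placed.

(1) A spatial box of width $h$ receives about $nh$ observations. They fall into about $h^{-1/2}$ time windows of length $h$, with about $nh^{3/2}$ observations in each. Within one window, a bounded drift can move the path by a distance of order $h$. It can therefore favour one sign for the noise that enters the box. The error in that box becomes $(nh^{3/2})^{-1/2}$ instead of $(nh)^{-1/2}$.

(2) There are only $h^{-1}$ windows, so only about $h^{-1/2}$ boxes can be affected in this way. Their total length is $h^{1/2}$, and they contribute $(nh)^{-1/2}h^{1/(2p)-1/4}$ to the $L_p$ error. This exceeds the usual stochastic error exactly when $p>2$. Balancing with the bias $h^s$ gives (1.2).

For the upper bound we use a piecewise polynomial estimator and control its noise simultaneously over all Lipschitz perturbations of $W$. This requires a quantitative form, for Lipschitz curves, of the theorem of Bass and Burdzy (2001; 2023) that Brownian local times are uniformly bounded over Hölder curves of order greater than $1/2$.

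For the lower bound we construct a drift that hides bumps of $\sigma$ from every estimator. A typical Brownian path already looks as if its volatility had the opposite bumps along some Lipschitz curve. The drift finds this curve and aligns it with the true bumps.

Several tools in this construction are borrowed. The curve is drawn from a version of the unpredictable paths of Benjamini *et al.* (1998), in the multiscale form of Häggström and Mossel (1998). Arias-Castro *et al.* (2008) used that prior, with a second moment bound, for detecting a trail in a lattice. The second moment calculation is also the classical one for directed polymers (Bolthausen 1989). Selecting the curve from its posterior is the device known as the likelihood encoder (Song *et al.* 2016).

### 1.3. Contents

The model is defined in Section 2 and the results are stated in Section 3. The lower and upper bounds are proved in Sections 4 and 5. Section 6 discusses the logarithmic gap and the amount of anticipation used. The Appendix proves the local time estimates.

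## 2. Statistical model

We observe $X^{(n)}=(X_{t_0},\dots,X_{t_n})$ and estimate $\sigma^2$ on $D=[0,1]$. Fix $1\le p\le\infty$ and $s>1+1/p$. We write $\|\cdot\|_p$ and $\|\cdot\|_{sp\infty}$ for the norms of $L_p(D)$ and $B_{sp\infty}(D)$. The parameter class is that of Hoffmann (1999).

**Assumption 1.** *The function $\sigma$ is positive and $\sigma^2$ belongs to*

$$V_{sp}(\mathbf M)=\{f\in\mathscr C^1(\mathbb R):\ M_0\le f\le M_1,\ |f'|\le M_2,\ \|f\|_{sp\infty}\le M_3\},$$

*where $0<M_0<1<M_1$, $M_2>0$ and $M_3>\|1\|_{sp\infty}$.*

**Assumption 2.** *On some probability space, $W$ is a standard Brownian motion and $b$ is a measurable process with $|b_t|\le\tilde M$, where $\tilde M>0$. The process $X$ is continuous and, with $S$ a primitive of $1/\sigma$,*

$$S(X_t)=S(x_0)+W_t+\int_0^t\Big(\frac{b_u}{\sigma(X_u)}-\frac{\sigma'(X_u)}2\Big)du.\tag{2.1}$$

*No adaptedness is required.*

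*Remarks.*

(1) In the adapted case, (2.1) is equivalent to (1.1) by Itô's formula. In general, the pathwise formula of Föllmer (1981), applied to $S^{-1}\in\mathscr C^2$, turns (2.1) into (1.1). The stochastic integral is then the limit of left-point Riemann sums along dyadic partitions.

(2) We do not need uniqueness in (2.1), since the risk is a supremum over all solutions.

Set

$$L^D=\inf_{I}\frac1{|I|}\int_0^1 1_{X_t\in I}\,dt,$$

where $I$ runs over the non-degenerate subintervals of $D$. This is the minimum over $D$ of the occupation density of $X$, which exists and is continuous by Proposition 3 below.

**Definition 1.** *For $\nu>0$, the risk of an estimator $\hat\sigma_n^2$ is*

$$R_n(\hat\sigma_n^2)=\sup \mathrm E\big(\|\hat\sigma_n^2-\sigma^2\|_p\,1_{L^D\ge\nu}\big),$$

*the supremum being over all $\sigma$ and $(W,b,X)$ satisfying Assumptions 1 and 2. For $p=\infty$ and $x\in D$, the pointwise risk $R_{n,x}$ is defined in the same way with the loss $|\hat\sigma_n^2(x)-\sigma^2(x)|$.*

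Lower bounds for $R_n$ also hold for the risk conditional on $\{L^D\ge\nu\}$. Upper bounds transfer to the conditional risk over any family on which this event has probability bounded below.

Let $\ell$ be the continuous local time of $W$ at time 1, and let $\nu_0$ be the essential supremum of $\min_{x\in D}\ell(x-x_0)$. We have $\nu_0>0$, because $\ell$ is positive in the interior of the range of $W$ by the Ray–Knight theorem.

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. Main results

### 3.1. Lower bounds

**Proposition 1.** *Under Assumptions 1 and 2, let $0<\nu<\nu_0$. There is $c>0$ such that, for $n$ large, every estimator based on $X^{(n)}$ satisfies:*

(i) *$R_n(\hat\sigma^2_n)\ge c\,n^{-\gamma}$ if $1\le p\le2$;*

(ii) *$R_n(\hat\sigma^2_n)\ge c\,\{n(\log n)^{4/p}\}^{-\gamma}$ if $2<p\le\infty$;*

(iii) *$R_{n,x}(\hat\sigma^2_n)\ge c\,n^{-\gamma}$ if $p=\infty$ and $x\in D$.*

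There is no logarithm in (ii) when $p=\infty$. Part (i) is the classical bound, and is included because it follows at no extra cost.

### 3.2. Upper bounds

Choose $h=2^{-J}\asymp n^{-\gamma/s}$. Divide $D$ into the boxes $C_\lambda=[\lambda h,(\lambda+1)h)$, $0\le\lambda<h^{-1}$, the last one being closed. Put $e_\lambda(x)=(x-\lambda h)/h$ and $K(u)=\{u(1-u)\}_+$.

**Definition 2.** *Let $\hat P_\lambda$ minimize*

$$\sum_{i=0}^{n-1}K(e_\lambda(X_{t_i}))\{Y_i-P(X_{t_i})\}^2$$

*over polynomials $P$ of degree at most $\lfloor s\rfloor$, with $\hat P_\lambda=0$ if the minimizer is not unique. On $C_\lambda$, set $\hat\sigma_n^2=(\hat P_\lambda\vee M_0)\wedge M_1$.*

**Proposition 2.** *Under Assumptions 1 and 2, let $\nu>0$. There are random variables $\Theta_n$, depending on $\sigma$ and $W$ but not on the drift, such that almost surely, simultaneously for all drifts bounded by $\tilde M$ and all solutions of (2.1),*

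$$\|\hat\sigma_n^2-\sigma^2\|_p\,1_{L^D\ge\nu}\le\Theta_n\,n^{-\gamma}.$$

*For every $q<\infty$, $\mathrm E\,\Theta_n^q$ is bounded uniformly in $n$ and $\sigma^2\in V_{sp}(\mathbf M)$. When $p=\infty$, the bound holds at every point of $D$.*

**Corollary 1.** *Under Assumptions 1 and 2, with $s>1+1/p$ and $0<\nu<\nu_0$, the minimax risk has the following order.*

| Loss | Minimax rate | Precision |
|---|---|---|
| $L_p$, $1\le p\le2$ | $n^{-s/(2s+1)}$ | up to constants |
| $L_p$, $2<p<\infty$ | $n^{-s/(2s+3/2-1/p)}$ | up to a factor $(\log n)^{4\gamma/p}$ |
| uniform or pointwise ($p=\infty$) | $n^{-2s/(4s+3)}$ | up to constants |

Since Proposition 2 is pathwise, the same rates hold when the supremum over the drift is taken inside the expectation.

### 3.3. Local times along Lipschitz curves

Both proofs use the next result. Let $\mathscr L_\beta$ be the set of $\beta$-Lipschitz functions $A$ on $[0,1]$ with $A_0=0$.

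**Proposition 3.**

(i) *Almost surely, for every $\beta$ and every $A\in\mathscr L_\beta$, the occupation measure of $W+A$ on $[0,1]$ has a continuous density $\ell^A$, and*

$$\lim_{\beta\to0}\ \sup_{A\in\mathscr L_\beta}\ \sup_{x\in\mathbb R}|\ell^A(x)-\ell(x)|=0 .$$

(ii) *For $\beta,R>0$ there is a random variable $\Xi\ge1$, a function of $W$ with finite moments of all orders, with the following property. For all $A\in\mathscr L_\beta$, $|x|\le R$ and $j\ge0$, at most $\Xi\,2^{j/2}$ dyadic subintervals of $[0,1]$ of length $2^{-j}$ contain a time $t$ with $|W_t+A_t-x|\le2^{-j/2}$.*

## 4. Lower bounds; proof of Proposition 1

### 4.1. The main steps

We construct many well-separated coefficients. For each one we then choose a drift under which the observations are close in law to a sampled Brownian motion. Write $\mathbb W$ for the law of $(x_0+W_{t_i})_{i\le n}$ and $\mathrm{KL}$ for the Kullback–Leibler divergence.

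#### 4.1.1. A family of coefficients

Fix a smooth function $\psi$ supported in $[-1,1]$, with $|\psi|,|\psi'|\le1$, $\psi(0)=0$ and $\psi'(0)\ne0$. Let $h\to0$, $\epsilon/h\to0$ and $k\le1/(2h)$. Let $z_j=(j-\frac12)/k$ for $1\le j\le k$; when $k=1$ we allow any $z_1\in D$. For $\theta\in[0,1]^k$ put

$$U(y)=\epsilon h\sum_{j=1}^k\theta_j\,\psi\Big(\frac{y-z_j}h\Big),\qquad\Phi(y)=y+U(y),\qquad\sigma_\theta=\Phi'\circ\Phi^{-1}.$$

Then $|U|\le\epsilon h$, $|U'|\le\epsilon$, and $\Phi^{-1}$ is a primitive of $1/\sigma_\theta$. Moreover,

$$\sigma_\theta^2(x)=1+\epsilon\sum_j\psi_j\Big(\frac{x-z_j}h\Big),\qquad\psi_j=2\theta_j\psi'+O(\epsilon),\tag{4.1}$$

where the $\psi_j$ are supported in $[-1,1]$ and their derivatives of each order are uniformly bounded.

For an integer $r>s$, the $r$th modulus of smoothness of $\sigma_\theta^2-1$ in $L_p$ at step $t$ is therefore at most $C\epsilon(kh)^{1/p}\min(1,t/h)^r$. It follows that

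$$\|\sigma_\theta^2-1\|_{sp\infty}\le C\epsilon(kh)^{1/p}h^{-s},\qquad|\sigma_\theta'|\le C\epsilon/h.\tag{4.2}$$

We shall always have $\epsilon(kh)^{1/p}\asymp c_0h^s$, with a small constant $c_0$. This implies $\epsilon/h\to0$, since $s>1+1/p$. By (4.2), it also gives $\sigma_\theta^2\in V_{sp}(\mathbf M)$ for $c_0$ small and $n$ large.

Let $A$ be any random element of $\mathscr L_\beta$, possibly dependent on $W$. The process

$$X_t=\Phi\big(\Phi^{-1}(x_0)+W_t+A_t\big)\tag{4.3}$$

solves (2.1) with $b_t=\sigma_\theta(X_t)\{\dot A_t+\sigma_\theta'(X_t)/2\}$. Assumption 2 holds if $\beta\le\tilde M/4$ and $n$ is large.

The occupation density of $X$ at $x$ is $\ell^A(\Phi^{-1}(x)-\Phi^{-1}(x_0))/\sigma_\theta(x)$. Put $p_0=\mathrm P(\min_{x\in D}\ell(x-x_0)>\nu)>0$. By Proposition 3(i) and the continuity of $\ell$,

$$\mathrm P(L^D\ge\nu)\ge p_0/2\tag{4.4}$$

for $\beta$ small and $n$ large, uniformly in $\theta$ and in the choice of $A$.

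#### 4.1.2. A mixture over unpredictable curves

We work on one time block $[0,T]$, where $T\le1$ and $N=nT$ is an integer. Let $\beta,c_0\in(0,1]$ and assume

$$nh\in\mathbb N,\quad h\ge n^{-1/3},\quad1\le k\le\frac{h^{-1/2}}{(\log n)^2},\quad\epsilon=c_0n^{-1/2}h^{-3/4},\quad\beta kT\le\frac14.\tag{4.5}$$

In this section, $J=\lceil\log_2(1/h)\rceil$. Let the $\zeta_{j,l}$ be independent and uniform on $[-1,1]$. Let $\pi$ be the law of the curve defined by $A_0=0$ and

$$\dot A_t=\beta\sum_{j=0}^Ja_j\,\zeta_{j,\lfloor t/(2^jh)\rfloor},\qquad a_j=\frac1{4(j+1)^2}+\frac1{2(J+1)}.$$

Since $\sum_ja_j\le1$, this curve is $\beta$-Lipschitz. We say that $\zeta_{j,l}$ *starts* at time $l2^jh$. We abbreviate $A_{t_i}$ to $A_i$, and write $\Delta_iw=w_i-w_{i-1}$ for any sequence $w$.

Fix $w_0=y\in\mathbb R$. Let $P$ be the law of $(y+W_{t_i})_{1\le i\le N}$. For a fixed curve $A$, let $Q_A$ be the law of

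$$\big(\Phi^{-1}(\Phi(y)+W_{t_i})-A_i\big)_{1\le i\le N}.$$

For $w\in\mathbb R^N$ set

$$u_i=U(w_i+A_i),\qquad v_i=U'(w_i+A_i),\qquad d_i=\Delta_iA+\Delta_iu.$$

If $\varphi_n$ is the $\mathcal N(0,1/n)$ density, then $dQ_A/dP=\Lambda_N(A)$, where

$$\Lambda_m(A)=\prod_{i=1}^m(1+v_i)\frac{\varphi_n(\Delta_iw+d_i)}{\varphi_n(\Delta_iw)}.\tag{4.6}$$

Define $Z_m=\int\Lambda_m(A)\,\pi(dA)$. This is a positive $P$-martingale with $Z_0=1$. Its last value $Z_N$ is the density of $Q=\int Q_A\,\pi(dA)$ with respect to $P$.

**Lemma 1.** *Let $\delta>0$. Suppose that $\beta$ is small enough in terms of $\delta$, and that $c_0$ is small enough in terms of $\delta$ and $\beta$. Under (4.5), for $n$ large and uniformly in $\theta$, $y$ and $T$,*

$$\mathrm E_P\big\{(Z_N/Z_m)^2\mid w_1,\dots,w_m\big\}\le1+\delta,\qquad0\le m\le N.$$

**Lemma 2.** *Under the conditions of Lemma 1 with $\delta=1/8$, we have $\mathrm{KL}(P,Q)\le2$ for $n$ large.*

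#### 4.1.3. Construction of the drift

Divide $[0,1]$ into blocks whose lengths satisfy the conditions above. Suppose that $X$ has been constructed up to the beginning $t_*$ of a block. Put

$$y=\Phi^{-1}(X_{t_*}),\qquad w_i=y+W_{t_*+t_i}-W_{t_*}.$$

Using fresh auxiliary randomness, draw $A$ from the posterior law $\Lambda_N(A)\pi(dA)/Z_N$. This is the anticipating step. On the block, set

$$X_{t_*+t}=\Phi(y+W_{t_*+t}-W_{t_*}+A_t).$$

The resulting process has the form (4.3). Denote the law of $X^{(n)}$ by $\mathbb P_\theta$.

Given $y$, the observations in the block are obtained from $w$ by a Markov kernel. If $w$ had law $Q$, the pair $(A,w)$ would have law $\pi(dA)Q_A(dw)$. The output $(\Phi(w_i+A_i))_i$ would then be *exactly* a sampled Brownian motion started at $X_{t_*}$.

In fact $w$ has law $P$, conditionally on the earlier blocks. The data processing inequality, the chain rule and Lemma 2 give

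$$\mathrm{KL}(\mathbb P_\theta,\mathbb W)\le2\times(\text{number of blocks}).\tag{4.7}$$

If there is only one block, data processing for total variation and Lemma 1 give

$$\sup_F|\mathbb P_\theta(F)-\mathbb W(F)|\le\mathrm E_P|Z_N-1|\le\delta^{1/2}.\tag{4.8}$$

#### 4.1.4. Completion of the proof

We use two standard facts (Tsybakov 2009, Chapter 2). For $k\ge8$ there is a set $\mathscr V\subset\{0,1\}^k$ of cardinality at least $2^{k/8}$ whose points are at mutual Hamming distance at least $k/8$. For disjoint events $F_\theta$, Fano's inequality gives

$$\min_{\theta\in\mathscr V}\mathbb P_\theta(F_\theta)\le\frac{\max_\theta\mathrm{KL}(\mathbb P_\theta,\mathbb W)+\log2}{(k/8)\log2}.\tag{4.9}$$

By (4.1), the events $F_\theta=\{\|\hat\sigma_n^2-\sigma_\theta^2\|_p<c\,\epsilon(kh)^{1/p}\}$, $\theta\in\mathscr V$, are disjoint for $c$ small. If the right-hand side of (4.9) is at most $p_0/4$, then (4.4) yields

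$$R_n(\hat\sigma_n^2)\ge c\,\epsilon(kh)^{1/p}\,p_0/4.\tag{4.10}$$

*Proof of (ii).* Take $h\asymp\{n(\log n)^{4/p}\}^{-\gamma/s}$ with $nh\in\mathbb N$, take $k=\lfloor h^{-1/2}(\log n)^{-2}\rfloor$, and define $\epsilon$ by (4.5). Then $h\ge n^{-1/3}$ for $n$ large, and $\epsilon(kh)^{1/p}\asymp c_0h^s$.

Use blocks of length $\lfloor n/(4\beta k)\rfloor/n$, the last one possibly shorter. For $n$ large there are at most $5\beta k$ of them, so (4.7) gives $\mathrm{KL}(\mathbb P_\theta,\mathbb W)\le10\beta k$. Choose first $\beta$ small, then $c_0$ small, then $n$ large. Now (4.10) applies and gives $R_n\ge ch^s$.

*Proof of (iii).* Take $h$ and $\epsilon$ as in (ii) with $p=\infty$, but use $k=1$, $z_1=x$ and a single block. Let $\theta$ range over $\{1/M,2/M,\dots,1\}$ for a fixed integer $M$. Since $\sigma_\theta^2(x)=(1+\epsilon\theta\psi'(0))^2$, the events $\{|\hat\sigma_n^2(x)-\sigma_\theta^2(x)|<c\epsilon/M\}$ are disjoint for $c$ small.

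One of them has $\mathbb W$-probability at most $1/M$. By (4.8), its probability under the corresponding $\mathbb P_\theta$ is at most $1/M+\delta^{1/2}$. Choose $M$ and $\delta$ so that this is at most $p_0/4$. Then (4.4) gives $R_{n,x}\ge c\epsilon\asymp n^{-\gamma}$.

*Proof of (i).* Take $h=n^{-1/(2s+1)}$, $k=\lfloor1/(2h)\rfloor$, $\epsilon=c_0h^s$, and $A=0$ in (4.3). Formula (4.6), with $N=n$ and $y=\Phi^{-1}(x_0)$, gives

$$\mathrm{KL}(\mathbb P_\theta,\mathbb W)=\sum_{i=1}^n\mathrm E_P\Big\{-\log(1+v_i)+n\,\Delta_iw\,\Delta_iu+\frac n2(\Delta_iu)^2\Big\}.$$

Gaussian integration by parts shows that $\mathrm E_P(n\Delta_iw\,\Delta_iu)=\mathrm E_Pv_i$. Also $|v_i|\le\epsilon$ and $|\Delta_iu|\le\epsilon|\Delta_iw|$. The divergence is thus at most $2n\epsilon^2\le Cc_0^2k$, and (4.10) applies for $c_0$ small. □

### 4.2. Proof of Lemma 1

*Step 1: two replicas.* The quantity $\Lambda_m(A)$ involves only the variables $\zeta_{j,l}$ that start before $t_m$. Hence $Z_N/Z_m$ is an average, over the values of these variables, of the conditional $\pi$-expectation of $\Lambda_N/\Lambda_m$. The averaging weights depend only on $w_1,\dots,w_m$.

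By Jensen's inequality, we may fix these variables and $w_m$, and bound

$$\mathcal I=\mathrm E\int\prod_{i>m}(1+v_i)(1+\tilde v_i)\frac{\varphi_n(\Delta_iw+d_i)\,\varphi_n(\Delta_iw+\tilde d_i)}{\varphi_n(\Delta_iw)}\,dw_{m+1}\cdots dw_N.$$

Here $A$ and $\tilde A$ share the fixed variables and are otherwise independent. A tilde marks a quantity computed from $\tilde A$.

*Step 2: a change of variables.* We have the identity

$$\frac{\varphi_n(x+d)\,\varphi_n(x+\tilde d)}{\varphi_n(x)}=\varphi_n(x+d+\tilde d)\,e^{nd\tilde d}.$$

Substitute $B_i=w_i+A_i+\tilde A_i+u_i+\tilde u_i$. For $\epsilon\le1/4$, the map $w_i\mapsto B_i$ is a diffeomorphism of $\mathbb R$ with derivative $1+v_i+\tilde v_i\ge1/2$. Since $\Delta_iB=\Delta_iw+d_i+\tilde d_i$, we obtain

$$\mathcal I=\mathrm E\prod_{i>m}\Big(1+\frac{v_i\tilde v_i}{1+v_i+\tilde v_i}\Big)e^{nd_i\tilde d_i}.\tag{4.11}$$

In this expectation $B_m$ is deterministic, and the $\xi_i=n^{1/2}\Delta_iB$ are independent standard Gaussian variables, independent of $(A,\tilde A)$.

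*Step 3: reduction to an overlap.* Expand $d_i\tilde d_i$. First, $n\sum_i\Delta_iA\,\Delta_i\tilde A\le\beta^2$.

Next, $n\Delta_iA$ is bounded by $\beta$ and is constant on each of at most $2/h$ stretches of indices. Since $|\tilde u_i|\le\epsilon h$, telescoping on each stretch gives $|n\sum_i\Delta_iA\,\Delta_i\tilde u|\le4\epsilon$. The symmetric term obeys the same bound.

Finally, from $w_i+A_i=B_i-\tilde A_i-u_i-\tilde u_i$ and its counterpart for $\tilde A$,

$$|\Delta_iu|+|\Delta_i\tilde u|\le4\epsilon\,(|\Delta_iB|+1/n).$$

Consequently,

$$2|v_i\tilde v_i|+n|\Delta_iu\,\Delta_i\tilde u|\le10\epsilon^2(1+\xi_i^2).\tag{4.12}$$

Suppose that the left-hand side of (4.12) is non-zero and that $|\Delta_iB|\le h$. Each of $w+A$ and $w+\tilde A$ then lies in the support of $U$ at index $i-1$ or $i$. Hence each of $B_{i-1}-A_{i-1}$ and $B_{i-1}-\tilde A_{i-1}$ is within $3h$ of some $z_j$. It is the same $z_j$ for both, because $|A-\tilde A|\le2\beta T\le1/(2k)$ and $6h<1/(2k)$. Thus $\chi_{i-1}=1$, where

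$$\chi_i=1\Big\{\min_j|B_i-A_i-z_j|\le3h,\ \ |A_i-\tilde A_i|\le6h\Big\}.$$

We conclude that

$$\mathcal I\le e^{\beta^2+8\epsilon}\,\mathrm E\exp\sum_{i>m}H_i,\qquad H_i=10\epsilon^2(1+\xi_i^2)\big(\chi_{i-1}+1_{|\xi_i|>hn^{1/2}}\big).$$

Let $\mathscr G_i$ be generated by $B_m,\dots,B_i$ and by the variables $\zeta,\tilde\zeta$ that start before $t_i$. Since $hn^{1/2}\ge n^{1/6}$, for $n$ large,

$$\mathrm E(e^{2H_i}\mid\mathscr G_{i-1})\le\exp(C\epsilon^2\chi_{i-1}+n^{-2}).$$

The Cauchy–Schwarz inequality, applied with the resulting exponential supermartingale, gives

$$\mathcal I\le e^{\beta^2+8\epsilon+1/n}\Big\{\mathrm E\exp\Big(C\epsilon^2\sum_{i=m}^{N-1}\chi_i\Big)\Big\}^{1/2}.\tag{4.13}$$

*Step 4: the size of the overlap.* Let $i>l\ge m$ and $t=t_i-t_l$. Condition on $\mathscr G_l$ and on both curves. The first condition in $\chi_i$ then has probability at most $Ch(t^{-1/2}+k)$, because $B_i-B_l$ is $\mathcal N(0,t)$ and the $z_j$ are $1/k$-separated.

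If $2^{j+1}h\le t<2^{j+2}h$, then $[t_l,t_i]$ contains the whole time interval of some $\zeta_{j,l'}$. This variable is independent of $\mathscr G_l$ and of all the others, and it contributes $\beta a_j2^jh\,\zeta_{j,l'}$ to $A_i$. So, given $\mathscr G_l$, the second condition has probability at most $6/(\beta a_j2^j)$.

The indices with $t<2h$, including $i=l$, contribute at most $Cnh^{3/2}$ to the expected overlap. Summing over the remaining dyadic ranges,

$$\mathrm E\Big(\sum_{i\ge l}\chi_i\,\Big|\,\mathscr G_l\Big)\le\frac{Cnh^{3/2}}\beta\Big(1+\sum_{j=0}^J\frac{2^{-j/2}}{a_j}+kh^{1/2}\sum_{j=0}^J\frac1{a_j}\Big)\le\frac{Cnh^{3/2}}\beta.\tag{4.14}$$

In the first sum we used $1/a_j\le4(j+1)^2$. In the second we used $1/a_j\le2(J+1)$ and $kh^{1/2}\le(\log n)^{-2}$.

We now apply Khas'minskii's lemma: if $G_i\ge0$ is adapted and $\mathrm E(\sum_{i\ge l}G_i\mid\mathscr G_l)\le\alpha<1$ for all $l$, then $\mathrm E\exp\sum_iG_i\le(1-\alpha)^{-1}$. It follows by successive conditioning from

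$$\frac1{r!}\Big(\sum_iG_i\Big)^r\le\sum_{i_1\le\dots\le i_r}G_{i_1}\cdots G_{i_r}.$$

Since $\epsilon^2nh^{3/2}=c_0^2$, (4.13) and (4.14) yield

$$\mathcal I\le e^{\beta^2+8\epsilon+1/n}\,(1-Cc_0^2/\beta)^{-1/2}.$$

This is at most $1+\delta$ under the stated conditions. □

### 4.3. Proof of Lemma 2

We use the stopping argument familiar from reverse Hölder inequalities for martingales (Kazamaki 1994). Put $\tau_0=0$ and

$$\tau_{r+1}=\min\{i:\ \tau_r<i\le N,\ Z_i\le Z_{\tau_r}/2\},\qquad\min\emptyset=\infty.$$

By Lemma 1 and Doob's inequality, given the past at a finite $\tau_r$, the probability that $\tau_{r+1}$ is finite is at most $4\delta=1/2$. So the number $\rho$ of finite $\tau_r$ with $r\ge1$ satisfies $\mathrm E_P\rho\le1$ and $\mathrm E_P\rho^2\le3$.

The ratio $Z_i/Z_{i-1}$ is an average over $A$ of the $i$th factor in (4.6), and $|d_i|\le\epsilon|\Delta_iw|+2/n$. Hence

$$-\log(Z_i/Z_{i-1})\le\omega_n:=C(\epsilon+n^{-1/2})\big\{1+\max_{l\le N}n(\Delta_lw)^2\big\}.$$

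Since $\epsilon\le n^{-1/4}$, we have $\mathrm E_P\omega_n^2\to0$. By the definition of the stopping times,

$$-\log Z_N\le(\rho+1)\log2+\rho\,\omega_n.$$

Therefore $\mathrm{KL}(P,Q)=-\mathrm E_P\log Z_N\le2\log2+o(1)\le2$. □

## 5. Upper bounds; proof of Proposition 2

The estimator is bounded, so we may assume that $n$ is large. We return to the bandwidth $h=2^{-J}$ of Section 3.2, which satisfies $nh^2\ge cn^{1/3}$.

Normalize $S(x_0)=0$, and put $\Phi=S^{-1}$ and $f=\sigma^2$. By (2.1),

$$X=\Phi(W+A)\quad\text{for some }A\in\mathscr L_\beta,$$

where $\beta$ depends only on $\mathbf M$ and $\tilde M$. Choose $R$ such that $S(D)\subset[-R,R]$ for all admissible $\sigma$.

The intervals $I_\lambda=S(C_\lambda)$ are disjoint and have length at most $Ch$. Apply Proposition 3(ii) with $2^{-j}\asymp h^2$. Each dyadic interval of that length contains at most $Cnh^2$ sampling times, so

$$\#\{i:\ W_{t_i}+A_{t_i}\in I_\lambda\}\le C\,\Xi\,nh\qquad\text{for all }\lambda\text{ and all }A\in\mathscr L_\beta.\tag{5.1}$$

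For $0\le r\le\lfloor s\rfloor$, define

$$g_{\lambda,r}=\{f\,e_\lambda^r\,K(e_\lambda)\}\circ\Phi,\qquad N_{\lambda,r}(A)=\sum_{i=0}^{n-1}g_{\lambda,r}(W_{t_i}+A_{t_i})\,\eta_i.$$

The function $g_{\lambda,r}$ is bounded by $C$, is $C/h$-Lipschitz, and vanishes outside $I_\lambda$. Write $N_r(A)=(N_{\lambda,r}(A))_\lambda$.

**Proposition 4.** *For each $r$, the random variables*

$$n^{-1/2}\sup_{A\in\mathscr L_\beta}\|N_r(A)\|_{l_2}\qquad\text{and}\qquad n^{-1/2}h^{-1/4}\sup_{A\in\mathscr L_\beta}\|N_r(A)\|_{l_\infty}$$

*have moments of every order bounded uniformly in $n$ and $\sigma$.*

### 5.1. Proof of Proposition 2

Let $\Omega_n$ be the event that $|W_t-W_{t_i}|\le n^{-1/2}\log n$ for all $i$ and all $t\in[t_i,t_{i+1}]$. The probability of its complement decreases faster than any power of $n$. We may therefore include $M_1n^\gamma1_{\Omega_n^c}$ in $\Theta_n$ and work on $\Omega_n\cap\{L^D\ge\nu\}$.

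Since $\Phi'=\sigma\circ\Phi$ and $|\Phi''|\le M_2/2$, Taylor's formula gives, uniformly in $i$ and $A$,

$$Y_i=f(X_{t_i})(1+\eta_i)+O\big(n^{-1/2}(\log n)^3\big).\tag{5.2}$$

*The design.* The oscillation of $X$ between sampling times is $o(h)$. Let $I\subset D$ be an interval whose length is a fixed multiple of $h$. Applying $L^D\ge\nu$ to its middle half shows that $I$ contains at least $\nu n|I|/2$ of the points $X_{t_i}$, $i<n$.

Fix $\lfloor s\rfloor+1$ disjoint closed subintervals of $(0,1)$ and apply this to their preimages under $e_\lambda$. By Lagrange interpolation, every polynomial $P$ of degree at most $\lfloor s\rfloor$ satisfies

$$\sum_iK(e_\lambda(X_{t_i}))P(X_{t_i})^2\ge c\,nh\,\sup_{C_\lambda}P^2.\tag{5.3}$$

In particular, $\hat P_\lambda$ is the unique minimizer.

Let $P_\lambda$ be a best uniform polynomial approximation of this degree to $f$ on $C_\lambda$, and let $\delta_\lambda$ be its error. Test the normal equations against $\hat P_\lambda-P_\lambda$ and use (5.1)–(5.3). Truncation to $[M_0,M_1]$ can only reduce the error, so

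$$\sup_{C_\lambda}|\hat\sigma_n^2-f|\le C\,\Xi\,\big\{\delta_\lambda+n^{-1/2}(\log n)^3\big\}+\frac C{nh}\sum_r|N_{\lambda,r}(A)|.\tag{5.4}$$

*The bias.* There are piecewise polynomials $f_j$ of degree at most $\lfloor s\rfloor$ on the dyadic partition of level $j$ such that $\|f-f_j\|_p\le C2^{-js}$ (DeVore and Lorentz 1993, Chapter 12). For $j\ge J$, equivalence of norms on polynomials gives

$$\Big\|\Big(\sup_{C_\lambda}|f_{j+1}-f_j|\Big)_\lambda\Big\|_{l_p}\le C2^{j/p}\|f_{j+1}-f_j\|_p\le C2^{-j(s-1/p)}.$$

Summing over $j\ge J$, we find $h^{1/p}\|(\delta_\lambda)_\lambda\|_{l_p}\le Ch^s$.

*The noise.* For $p\le2$, use $h^{1/p}\|N_r\|_{l_p}\le h^{1/2}\|N_r\|_{l_2}$. For $p>2$, use $\|N_r\|_{l_p}\le\|N_r\|_{l_2}^{2/p}\|N_r\|_{l_\infty}^{1-2/p}$. Proposition 4 and (5.4) then bound $\|\hat\sigma_n^2-f\|_p$, simultaneously for all $A$, by a random variable with bounded moments times

$$h^s+n^{-1/2}(\log n)^3+(nh)^{-1/2}\,h^{-(1/2-1/p)_+/2}.$$

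For $h\asymp n^{-\gamma/s}$, this is $O(n^{-\gamma})$. □

### 5.2. Proof of Proposition 4

We drop the index $r$. For $E\subset[0,1]$, $\|u\|_{l_2}\le1$ and $A\in\mathscr L_\beta$, all deterministic, put

$$N(E,u,A)=\sum_{i:\,t_i\in E}\ \sum_\lambda u_\lambda\,g_\lambda(W_{t_i}+A_{t_i})\,\eta_i.$$

This is a martingale transform of the $\eta_i$.

#### 5.2.1. A chaining bound

Suppose that $\sup_E|A-A'|\le\delta h$. The coefficients of the $\eta_i$ in $N(E,u,A)-N(E,u,A')$ are bounded by $C\delta$. By (5.1), the sum of their squares is at most $C\delta^2\Xi nh$.

Since $\mathrm Ee^{v\eta_i}\le e^{2v^2}$ for $|v|\le1/4$, the usual exponential supermartingale gives, for $x,y\ge1$,

$$\mathrm P\Big(|N(E,u,A)-N(E,u,A')|>C\delta\{(ynhx)^{1/2}+x\},\ \Xi\le y\Big)\le2e^{-x}.\tag{5.5}$$

The same bound holds for $N(E,u,A)$ itself, with $\delta=1$.

Say that a deterministic family $\mathscr T$ of triples has *size* $m$ if, for each $l\ge0$, it has a subfamily $\mathscr T_l$ with the following two properties:

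- $\#\mathscr T_l\le\exp(m2^l)$;
- for each $(E,u,A)\in\mathscr T$ there is $(E,u,A')\in\mathscr T_l$ with $\sup_E|A-A'|\le2^{-l}h$.

Link each element of $\mathscr T_l$ to an approximant in $\mathscr T_{l-1}$, for $1\le l\le\lceil\log_2n\rceil$. Apply (5.5) with $x=(m+y)2^l$ to these links, and with $x=m+y$ to the elements of $\mathscr T_0$. The error left at the finest level is at most $Cn^{-1}\sum_i|\eta_i|$. Hence, outside an event of probability at most $\mathrm P(\Xi>y)+Ce^{-y}$,

$$\sup_{\mathscr T}|N|\le C\{ynh(m+y)\}^{1/2}+C(m+y)\log n+\frac Cn\sum_i|\eta_i|.\tag{5.6}$$

The last term has bounded moments.

#### 5.2.2. The $l_2$ norm

Take $E=[0,1]$, let $u$ run over a $1/2$-net of the unit sphere with at most $5^{1/h}$ points, and let $A$ run over $\mathscr L_\beta$. The set $\mathscr L_\beta$ has an $a$-net in the uniform norm with at most $e^{C/a}$ points, for $0<a\le1$. So this family has size $C/h$.

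The first two terms of (5.6) are then at most $Cyn^{1/2}$. Since $\sup_A\|N(A)\|_{l_2}\le2\sup_{\mathscr T}|N|$ and $\Xi$ has all moments, the first assertion follows.

#### 5.2.3. The $l_\infty$ norm

To a union $E$ of dyadic time intervals of length $h$, associate the tree formed by these intervals and all their dyadic ancestors. Let $\mathscr T$ consist of the triples in which $u$ is a coordinate vector, $A\in\mathscr L_\beta$, and the tree of $E$ has at most $m_0=4yh^{-1/2}$ vertices.

We claim that $\mathscr T$ has size $Cm_0$. There are at most $C^{m_0}$ such trees, and $h^{-1}$ choices of $u$. Label each vertex $I$, with left endpoint $t_I$, by $\lfloor A_{t_I}/|I|\rfloor$. The root has label 0. Given the label of a parent, that of a child has at most $2\beta+4$ possible values. So each tree has at most $C^{m_0}$ labellings.

Given the label of a leaf, the restrictions of $A$ to that leaf split into at most $\exp(C2^l)$ classes of diameter at most $2^{-l}h$. Choosing one representative for each realizable combination of tree, labels and classes proves the claim.

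Now suppose that $\Xi\le y$, and fix any $A$ and $\lambda$. Let $E$ be the union of the dyadic intervals of length $h$ during which $W+A$ visits $I_\lambda$. For $j\le J$ we have $|I_\lambda|\le Ch\le2^{-j/2}$. By Proposition 3(ii), the tree of $E$ has at most

$$y\sum_{j\le J}2^{j/2}\le m_0$$

vertices. Hence $N_\lambda(A)$ is one of the variables indexed by $\mathscr T$.

With $m=Cyh^{-1/2}$, the first two terms of (5.6) are at most $Cyn^{1/2}h^{1/4}$. The second assertion follows. □

## 6. Further remarks

### 6.1. The logarithmic gap

For $2<p<\infty$ we have determined the exponent of the minimax risk, but not its exact order. The loss comes from the term $kh^{1/2}\sum_j1/a_j$ in (4.14). Since $\sum_ja_j\le1$ forces $\sum_j1/a_j\ge(J+1)^2$, no other choice of weights removes it. A logarithmic gap of similar origin appears in Arias-Castro *et al.* (2008). For $p=\infty$ the number of bumps does not affect the separation of the hypotheses, and the gap disappears.

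### 6.2. How much anticipation is used

The drift that proves Proposition 1(ii) sees the Brownian path only up to the end of the current block. Its look-ahead is $O(h^{1/2}(\log n)^2)$, which tends to zero polynomially in $n$. We do not claim that this is the shortest look-ahead that slows estimation.

The drift can also be made continuous in time. Between consecutive sampling times, replace $A$ by the cubic with the same end values and zero end slopes. The observations do not change, and the Lipschitz constant is multiplied by at most $3/2$. For $\beta$ small, every realization of the drift then belongs to the nuisance class of Hoffmann (1999). The slower rate is caused only by the dependence between this realization and $W$.

## Appendix. Proof of Proposition 3

Here $\|\cdot\|$ is the uniform norm on $\mathbb R$.

### A.1. Proof of (i)

Let $\ell_I$ be the local time accumulated by $W$ during a dyadic interval $I$. Both $\|\ell\|$ and the $2/5$-Hölder seminorm $H$ of $\ell$ have moments of all orders. This follows from Kolmogorov's criterion, the bound $\mathrm E|\ell(x)-\ell(y)|^q\le C_q|x-y|^{q/2}$ (Revuz and Yor 1994, Chapter VI), and the Gaussian tails of the range of $W$.

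By scaling, the corresponding seminorm of $\ell_I$ has the law of $|I|^{3/10}H$. Summing high moments over all dyadic $I$, we obtain a random variable $\Gamma\ge1$ with all moments such that

$$|\ell_I(x)-\ell_I(y)|\le\Gamma|I|^{1/4}|x-y|^{2/5},\qquad|W_t-W_u|\le\Gamma|t-u|^{2/5}.\tag{A.1}$$

Let $A\in\mathscr L_\beta$. Let $A^j$ be the step function equal, on each dyadic interval of length $2^{-j}$, to the value of $A$ at the left endpoint. Let $\ell_j$ be the occupation density of $W+A^j$, so that $\ell_0=\ell$. Writing $A_I^j$ for the value of $A^j$ on $I$,

$$\ell_{j+1}(x)-\ell_j(x)=\sum_{|I|=2^{-j-1}}\big\{\ell_I(x-A_I^{j+1})-\ell_I(x-A_I^j)\big\}.$$

By (A.1), each term is at most $\Gamma2^{-j/4}(\beta2^{-j})^{2/5}$ in absolute value.

If a term is non-zero, then $W$ visits $x-A_I^j$ or $x-A_I^{j+1}$ during the closure of $I$. In that case $|W+A^j-x|\le(1+\beta)\Gamma2^{-2j/5}$ throughout $I$. By the occupation formula for $W+A^j$, there are at most $4(1+\beta)\Gamma2^{3j/5}\|\ell_j\|$ such intervals. Hence

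$$\|\ell_{j+1}-\ell_j\|\le G\,2^{-j/20}\|\ell_j\|,\qquad G=4(1+\beta)\beta^{2/5}\Gamma^2.\tag{A.2}$$

It follows that $\ell_j$ converges uniformly. Since $A^j\to A$ uniformly, the limit $\ell^A$ is an occupation density of $W+A$. Iterating (A.2) gives $\|\ell^A-\ell\|\le(e^{CG}-1)\|\ell\|$, which proves (i).

We also need a moment bound. Start the iteration at the first $j$ with $G2^{-j/20}\le1$, and use the trivial bound $\|\ell_j\|\le2^j\|\ell\|$. This gives

$$\sup_{A\in\mathscr L_\beta}\|\ell^A\|\le\ell^*:=C(1+G)^{20}\|\ell\|,\tag{A.3}$$

and $\ell^*$ has moments of all orders.

### A.2. Proof of (ii)

Put $\tau=2^{-j}$. The set of curves $A-x$, with $A\in\mathscr L_\beta$ and $|x|\le R$, contains a $\tau^{1/2}$-net with at most $\exp(C\tau^{-1/2})$ elements. Fix a curve $\kappa$ in this net. Extend $W$ to $[0,\infty)$, and keep $\kappa$ constant after time 1.

Let $T_1$ be the first time at which $|W+\kappa|\le2\tau^{1/2}$. Let $T_{l+1}$ be the first such time not earlier than $T_l+\tau$. Put $N_\kappa=\#\{l:T_l\le1\}$. For any curve within $\tau^{1/2}$ of $\kappa$, the number of dyadic intervals counted in (ii) is at most $3N_\kappa$.

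By the strong Markov property and scaling, the events

$$F_l=\Big\{\sup_{u\le\tau}|W_{T_l+u}-W_{T_l}|\le\tau^{1/2}\Big\}$$

are independent and have a common probability $q_0>0$ that does not depend on $\tau$. On $F_l$, we have $|W+\kappa|\le(3+\beta)\tau^{1/2}$ throughout $[T_l,T_l+\tau]$. Hence, by (A.3),

$$\sum_{l\le N_\kappa}1_{F_l}\le1+2(3+\beta)\,\ell^*\tau^{-1/2}.$$

By Hoeffding's inequality, outside an event of probability at most $C\exp(-cy\tau^{-1/2})$,

$$\sum_{l\le m}1_{F_l}\ge q_0m/2\qquad\text{for all }m\ge y\tau^{-1/2}.$$

For $y$ large, these probabilities can be summed over the net and over $j$, with total at most $Ce^{-cy}$. Outside the union of the exceptional events, $N_\kappa\le C(y+\ell^*)2^{j/2}$ for all $j$ and $\kappa$. Therefore

$$\Xi=1\vee\sup_{j}\max_{\kappa}\,3N_\kappa2^{-j/2}$$

has moments of all orders and has the required property. □
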